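\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\widetilde}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Long Time Correlations and Identification of Hidden Fractional Systems from Arbitrarily Sparse Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what discrete observations reveal about a stable system driven by a multi-dimensional fractional Brownian motion. The observed output may be any functional of the noise with exponentially fading memory, so the state may be hidden, the dynamics nonlinear, and the noise degenerate or multiplicative. We prove that, for every Hurst parameter $H\neq\frac12$, the law of a non-constant output along any unbounded set of times determines its law in continuous time. It also determines $H$, and it determines the map from noise to output up to an all-pass filter acting on the noise. No smoothness, rank or genericity condition is imposed. The statement fails for $H=\frac12$ and for stretched exponential memory. As applications, we identify the drift matrix of a fractional Ornstein-Uhlenbeck process in dimension at least three from sampled L\'evy areas alone, identify the response of a nonlinear network with hidden nodes, and obtain strongly consistent estimators at a fixed sampling step.
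\end{abstract}

\noindent{\bf Keywords}. Fractional Brownian motion, Aliasing, L\'evy area, Long time asymptotic, Wiener chaos, Low-frequency data.

\noindent{\bf MSC[2020]}: 60G22, 62M09, 60H07, 60L20, 93B30.

\section{Introduction}

Continuous-time models are fitted to discrete data, and the first question about such a fit is whether the data determine the model. For diffusion processes they may not. Two Ornstein-Uhlenbeck processes whose rotation speeds differ by one full turn per sampling step give samples with the same law. This is the aliasing problem \cite{Ph,HS}.

This article concerns systems driven by a $d$-dimensional fractional Brownian motion (fBM) $B$ with Hurst parameter $H$. A typical example is the stationary solution of
\begin{equation}\label{model}
dX_t=b(X_t)\,dt+\Sigma(X_t)\,dB_t,\qquad Y_t=\phi(X_t),
\end{equation}
where only $Y$ is observed, and $b$, $\Sigma$, $\phi$, $H$ and the dimension of $X$ are unknown. More generally we consider outputs $Y_t=F(\theta_tB)$, where $\theta_t$ is the time shift and $F$ depends exponentially weakly on distant noise.

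Our starting point is the work of Qian and Xu \cite{QX} on the fractional Ornstein-Uhlenbeck (fOU) process $dX=-\Gamma X\,dt+\Sigma\,dB$. They estimate a symmetric matrix $\Gamma$ from the positions and L\'evy areas of $X$. Their sampling step must tend to zero, and their It\^o lift depends on $\Gamma$. Their analysis uses the expansion, due to Cheridito, Kawaguchi and Maejima \cite{CKM},
\[
\mathrm{Cov}(X_0,X_t)\sim\frac{\sigma^2}{2}\sum_{n\ge1}\lambda^{-2n}\Big(\prod_{k=0}^{2n-1}(2H-k)\Big)t^{2H-2n},\qquad t\to\infty,
\]
for the scalar process with $\Gamma=\lambda$ and $\Sigma=\sigma$. All coefficients vanish if $H=\frac12$. Otherwise the first two terms give $H$, $\lambda$ and $\sigma^2$, and they can be read off along any sequence of times tending to infinity. One may therefore ask whether high frequency is needed at all, and whether the same holds for a nonlinear output such as the L\'evy area.

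Little has been established beyond linear models. Tsai and Chan \cite{TC} treat scalar linear long memory models, for which aliasing at a fixed step disappears. For nonlinear equations with additive fractional noise, Panloup, Tindel and Varvenne \cite{PTV} and Haress and Richard \cite{HR} construct consistent estimators at a fixed step. They observe the full state and assume identifiability, which they verify for special families and small perturbations of them. For Brownian noise, Nickl \cite{Ni} proves identifiability at a fixed step for a class of fully observed reversible diffusions.

We show that for $H\neq\frac12$ there is no aliasing among outputs with exponentially fading memory. \emph{If two such outputs have the same law along an unbounded set of times, then they have the same law in continuous time.} Moreover, this happens exactly when one is obtained from the other by passing the noise through an all-pass filter. The precise statement is Theorem \ref{main}.

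The result has several features. First, the observation times are arbitrary, and $t_k=2^{2^k}$ will do. Second, the state need not be observed, and no ellipticity, reversibility or parametric form is assumed. Third, it covers outputs with no linear response to the noise, of which the L\'evy area is the basic example. Fourth, at a fixed step it yields strongly consistent and pathwise stable estimators. The proof uses analytic continuation, and we obtain no rate of convergence.

The difficulty is that a long time expansion only gives certain sums of diagrams. Diagrams with cycles cannot be read off from these sums, and for rational $H$ different Wiener chaoses produce the same powers of time. We separate the diagrams by placing many copies of a configuration far apart and linking them as a discrete torus. Two other ingredients come from elsewhere. The expansion rests on a Mehler-type formula \cite{Sl} and is modelled on the operator product expansion of field theory \cite{Wi}. Recovering tensors from their contractions by invariant theory is familiar from the study of edge colouring models \cite{Sz,Sc}.

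Section \ref{s2} introduces fading memory and response functions. Section \ref{s3} derives the long time expansion of correlations. Section \ref{s4} separates the diagrams and proves the main theorem. Section \ref{s5} treats L\'evy areas, hidden networks and estimation.

\section{Fractional noise and response functions}\label{s2}

\subsection{Preliminary of fractional noise}

Let $B$ be a two-sided fBM in $\R^d$ with independent components and $H\in(0,1)$, and let $(\theta_tB)_s=B_{t+s}-B_t$. Increments of one component over separated intervals have covariance $\iint K(s-u)\,ds\,du$, where
\[
K(t)=H(2H-1)|t|^{-\gamma},\qquad \gamma=2-2H\in(0,2).
\]
If $H\ne\frac12$, then $K\neq0$ and $\gamma$ is not an integer. We write $\mathcal F_L$ and $\mathcal H_L$ for the $\sigma$-field and the closed linear space generated by the increments of $B$ in $[-L,L]$. The letters $C,c$ denote positive constants.

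We use the spectral representation
\[
B_t=\int_\R\frac{e^{i\omega t}-1}{i\omega}\,\zeta(d\omega),\qquad \E[\zeta(d\omega)\zeta(d\omega)^*]=c_H|\omega|^{1-2H}I\,d\omega .
\]
An \emph{all-pass filter} is a measurable function $U$ from $\R\setminus\{0\}$ to the unitary $d\times d$ matrices with $U(-\omega)=\overline{U(\omega)}$. Replacing $\zeta$ by $U\zeta$ gives another fBM, denoted by $UB$, and $U\theta_tB=\theta_tUB$ a.s.

For $f(s)=\int e^{i\omega s}\hat f(\omega)d\omega$ in $L^2$ with $\int|\hat f|^2|\omega|^{2H-1}d\omega<\infty$, set
\[
W(f)=c_H^{-1}\int|\omega|^{2H-1}\hat f(-\omega)\cdot\zeta(d\omega).
\]
Then $\E[W(f)B_t]=\int_0^tf$, so $W(f)$ represents the Cameron-Martin shift by the force $f$. Let $\mathcal B$ be the space of real $f$ such that $\hat f$ is bounded, measurable and compactly supported. The set $W(\mathcal B)$ is dense in the first chaos. If $Uf$ has Fourier transform $U\hat f$, then
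\begin{equation}\label{WU}
W(Uf)(UB)=W(f)(B).
\end{equation}

For $f\in C^1([-L,L];\R^d)$, extend $f$ by linear interpolation so that it vanishes outside $[-2L,2L]$, and let $W_L(f)$ be the projection of $W(f)$ on $\mathcal H_L$. This is the unique element of $\mathcal H_L$ with $\E[W_L(f)B_t]=\int_0^tf$ for $|t|\le L$. By scaling,
\begin{equation}\label{WL}
\|W_L(f)\|_2\le CL^{\gamma/2}\Big(\sup_{[-L,L]}|f|+L\sup_{[-L,L]}|f'|\Big).
\end{equation}
We extend $W_L$ to complex $f$ by linearity.

We denote the Wick product by $\diamond$ and use the following facts from \cite{Ja}. Conditioning a Wick product of Gaussian variables on $\mathcal F_L$ projects each factor on $\mathcal H_L$. If $Z_1,\dots,Z_j$ lie in homogeneous chaoses whose orders add up to $n$, then
\begin{equation}\label{wick}
\|Z_1\diamond\cdots\diamond Z_j\|_2\le\sqrt{n!}\,\|Z_1\|_2\cdots\|Z_j\|_2 .
\end{equation}
The exponentials $e^{\diamond Z}=e^{Z-\E Z^2/2}$, $Z\in\mathcal H_L$, span a dense subspace of $L^4(\mathcal F_L)$. Finally, $A\mapsto\E[e^{\diamond Z}A]$ turns Wick products into ordinary products.

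Let $e_1,\dots,e_d$ be the standard basis and $e_{p,a}(s)=s^pe_a/p!$. Let $B^1,B^2$ be independent copies of $B$, with corresponding maps $W_L^1,W_L^2$, and put
\[
Q_k=\sum_{p+q=k}\sum_{a=1}^d(-1)^q\,W_L^1(e_{p,a})\,W_L^2(e_{q,a}).
\]

\begin{lem}\label{Q}
If $L\ge1$ and $t\ge24L$, then $\|K^{(k)}(-t)Q_k\|_2\le C(12L/t)^{\gamma+k}$. The sum $Q=\sum_{k\ge0}K^{(k)}(-t)Q_k$ satisfies
\[
\E[Z_1\,(Z_2\circ\theta_t)]=\E[Z_1(B^1)Z_2(B^2)Q],\qquad Z_1,Z_2\in\mathcal H_L .
\]
\end{lem}

\begin{proof}
By (\ref{WL}), $\|W_L(e_{p,a})\|_2\le CL^{\gamma/2}(3L)^p/p!$, so $\|Q_k\|_2\le CL^\gamma(6L)^k/k!$. Together with $|K^{(k)}(-t)|\le(k+1)!\,t^{-\gamma-k}$, this gives the bound. When $Z_1,Z_2$ are increments, the identity follows by integrating
\[
K(s-u-t)=\sum_{p,q}K^{(p+q)}(-t)\frac{s^p(-u)^q}{p!\,q!}.
\]
The general case follows by density.
\end{proof}

\subsection{Outputs with fading memory}

The following is a probabilistic version of a notion from system theory \cite{BC}.

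\begin{defn}\label{fading}
A measurable functional $F=F(B)$ with values in $\R^r$ has fading memory if there are $\mathcal F_L$-measurable variables $F_L$ such that
\[
\E\big(|F-F_L|\wedge1\big)\le Ce^{-cL},\qquad L=1,2,\dots
\]
We then call $Y_t=F(\theta_tB)$ an output with fading memory.
\end{defn}

Neither continuity nor causality is required, and H\"older functions of such functionals again have fading memory. We give two families of examples. In both, $X^L$ is the solution started from $0$ at time $-L$, and the stationary solution is $X=\lim_{L\to\infty} X^L$.

\begin{prop}\label{examples}
The variable $X_0$ exists and has fading memory in each of the following cases.

(i) $H\in(0,1)$ and $dX=b(X)dt+\Sigma\,dB$ in $\R^n$. Here $\Sigma$ is any $n\times d$ matrix, $b$ is Lipschitz, and $\langle b(x)-b(x'),x-x'\rangle\le-\lambda|x-x'|^2$ for some $\lambda>0$ and some inner product.

(ii) $H<\frac12$ and $X$ follows a stochastic flow on $\R^n$ whose time-one map $\Phi(\cdot,B)$ depends only on the increments in $[0,1]$. The Lipschitz constant $\ell(B)$ of this map satisfies $\E\log\ell<0$, and $\E(\ell^\eta+|\Phi(0,B)|^\eta)<\infty$ for some $\eta>0$.
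\end{prop}

\begin{proof}
(i) Let $O$ be the stationary solution of $dO=-O\,dt+\Sigma\,dB$. Monotonicity gives
\[
|X^L_t-O_t|\le e^{-\lambda(t+L)}|O_{-L}|+\int_{-L}^te^{-\lambda(t-s)}|b(O_s)+O_s|\,ds,
\]
so the moments of $X^L_t$ are bounded uniformly. It also gives $|X_t^{L+1}-X_t^L|\le e^{-\lambda(t+L)}|X_{-L}^{L+1}|$, and we sum over $L$.

(ii) Let $Z_j$ lie in the closed span of the increments in $[j,j+1]$. By Lemma \ref{Q}, the correlation of $Z_j$ and $Z_k$ is $O((1+|j-k|)^{-\gamma})$. Since $\gamma>1$, there is a constant $p\ge1$ with $\mathrm{Var}\sum Z_j\le p\sum\mathrm{Var}\,Z_j$. By \cite[Theorem 1]{CDP}, this covariance bound implies $\E\prod g_j\le\prod\|g_j\|_p$ for nonnegative functions $g_j$ of the respective Gaussian blocks. (The finite-dimensional statement extends by martingale convergence.) Now
\[
|X_0^{L+1}-X_0^L|\le|\Phi(0,\theta_{-L-1}B)|\prod_{j=1}^L\ell(\theta_{-j}B),
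\]
and $\E\ell^{p\delta}<1$ for small $\delta\in(0,1)$. Hence $\E|X_0^{L+1}-X_0^L|^\delta\le Ce^{-cL}$, and we sum again.
\end{proof}

Case (ii) applies to rough differential equations (\ref{model}) with $\frac14<H<\frac12$ that contract on average in the sense of \cite{DF}.

\subsection{Response functions and symbols}

Let $\mathcal A$ be the set of bounded real functionals with fading memory. It is a shift-invariant algebra. For $F\in\mathcal A$ we take $F_L=\E[F|\mathcal F_L]$ from now on, so that $\|F-F_L\|_2\le Ce^{-cL}$. The \emph{response} of order $n$ to the forces $f_1,\dots,f_n$ is
\begin{equation}\label{R}
R_F^n(f_1,\dots,f_n)=\lim_{L\to\infty}\E[F\;W_L(f_1)\diamond\cdots\diamond W_L(f_n)],\qquad R^0_F=\E F.
\end{equation}
If $F$ is $\mathcal F_M$-measurable, the expectation is constant for $L\ge M$. The \emph{transfer function} of order $n$ is the multilinear form
\[
T_F^n(z_1,\dots,z_n)[v_1,\dots,v_n]=R_F^n(e^{z_1\cdot}v_1,\dots,e^{z_n\cdot}v_n),\qquad v_j\in\C^d .
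\]

\begin{lem}\label{resp}
Let $F\in\mathcal A$.

(i) $T_F^n$ is holomorphic in a tube $|\re z_j|<c/n$. The limit (\ref{R}) exists for polynomial forces, and $R_F^n(e_{p_1,a_1},\dots,e_{p_n,a_n})$ is the coefficient of $z_1^{p_1}\cdots z_n^{p_n}$ in $T_F^n[e_{a_1},\dots,e_{a_n}]$.

(ii) For $f_1,\dots,f_n\in\mathcal B$,
\begin{equation}\label{chaos}
\E[F\;W(f_1)\diamond\cdots\diamond W(f_n)]=\int_{\R^n}T_F^n(i\omega)[\hat f_1(\omega_1),\dots,\hat f_n(\omega_n)]\,d\omega .
\end{equation}

(iii) For given polynomials $f_1,\dots,f_n$ there are $C,N$ with the following property. If $F=\sum_jG_j$ in $L^2$, where $G_j$ is $\mathcal F_{L_j}$-measurable and $L_j\ge1$, then $|R_F^n(f_1,\dots,f_n)|\le C\sum_jL_j^N\|G_j\|_2$.
\end{lem}

\begin{proof}
The expectations in (\ref{R}) at $L+1$ and at $L$ differ by
\[
\E[(F_{L+1}-F_L)\,W_{L+1}(f_1)\diamond\cdots\diamond W_{L+1}(f_n)].
\]
For $f_j=e^{z_j\cdot}v_j$, (\ref{WL}) and (\ref{wick}) bound this by $Ce^{-cL}L^{2n}\prod_j(1+|z_j|)e^{L|\re z_j|}$. The convergence is therefore locally uniform in the tube. Taylor coefficients converge as well, which gives (i).

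For (ii), apply Fubini's theorem at finite $L$ and note that $W_L(f_j)\to W(f_j)$. For (iii), the contribution of $G_j$ to the expectation in (\ref{R}) is at most $C(L\wedge L_j)^N\|G_j\|_2$ for every $L$.
\end{proof}

The \emph{symbol} $\sigma_F$ is the formal power series in the variables $y=(y_p)_{p\ge0}$, $y_p\in\R^d$, given by
\[
\sigma_F(y)=\sum_{n\ge0}\frac1{n!}R_F^n(f_y,\dots,f_y),\qquad f_y(s)=\sum_py_p\frac{s^p}{p!}.
\]
Translating the force by $t$ replaces $y$ by $\tau_ty$, where $(\tau_ty)_p=\sum_jy_{p+j}t^j/j!$. For several copies $y^1,y^2,\dots$ of the variables we introduce the commuting operators
\[
D^k_{uv}=\sum_{p+q=k}(-1)^q\frac{\partial}{\partial y^u_p}\cdot\frac{\partial}{\partial y^v_q},\qquad u\ne v.
\]
We call $D^k_{uv}$ an edge of order $k$ between the vertices $u$ and $v$. The product $K^{(k)}(t_u-t_v)D^k_{uv}$ is symmetric in $u$ and $v$.

\section{Long time asymptotic of correlations}\label{s3}

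In this section $H\in(0,1)$ is arbitrary. All asymptotic expansions are in real powers whose exponents decrease to $-\infty$.

\subsection{Two distant observations}

\begin{prop}\label{ope}
Let $F,G\in\mathcal A$. As $t\to+\infty$, coefficient by coefficient in $y$,
\[
\sigma_{F\cdot(G\circ\theta_t)}(y)\sim\exp\Big(\sum_{k\ge0}K^{(k)}(-t)D^k_{12}\Big)\sigma_F(y^1)\sigma_G(y^2)\Big|_{y^1=y,\ y^2=\tau_ty}.
\]
\end{prop}

\begin{proof}
By polarization it is enough to expand $R^n(f,\dots,f)$ for a fixed polynomial $f$. Let $L=\lceil(\log t)^2\rceil$. The difference $F\cdot(G\circ\theta_t)-F_L\cdot(G_L\circ\theta_t)$ is a telescoping sum over $j\ge L$ of $\mathcal F_{t+j+1}$-measurable terms of norm $O(e^{-cj})$. By Lemma \ref{resp}(iii), its response is smaller than every power of $t^{-1}$. The same holds for each coefficient of $\sigma_F-\sigma_{F_L}$ and of $\sigma_G-\sigma_{G_L}$.

Put $V=W_L^1(f)+W_L^2(f(\cdot+t))$ and take $Q$ from Lemma \ref{Q}. We claim that for large $t$ and $\Phi,\Psi\in L^4(\mathcal F_L)$,
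\begin{equation}\label{mehler}
R^n_{\Phi\cdot(\Psi\circ\theta_t)}(f,\dots,f)=\sum_{j\ge0}\frac1{j!}\E\big[\Phi(B^1)\Psi(B^2)\;Q^{\diamond j}\diamond V^{\diamond n}\big].
\end{equation}
Since $\sqrt{(2j+n)!}/j!\le C_n4^j$ and $\|Q\|_2\to0$, both sides are continuous bilinear forms by (\ref{wick}). For $\Phi=e^{\diamond Z_1}$ and $\Psi=e^{\diamond Z_2}$, Lemma \ref{Q} shows that both sides equal
\[
\exp\big(\E[Z_1(Z_2\circ\theta_t)]\big)\,\big(\E[Z_1W_L(f)]+\E[Z_2W_L(f(\cdot+t))]\big)^n .
\]
This proves (\ref{mehler}).

Take $\Phi=F_L$ and $\Psi=G_L$, and insert $Q=\sum_kK^{(k)}(-t)Q_k$. We have $\|V\|_2^n\le Ct^N$ for some $N$. Given $J$, discard the terms in which $j>J$ or some $k>J$. By Lemma \ref{Q} and (\ref{wick}), their sum is $O(t^N(L/t)^{J\min(\gamma,1)})$.

In each of the finitely many remaining terms, the expectation factors over $B^1$ and $B^2$. By the definition of the symbol, $Q_k$ acts on $\sigma_{F_L}(y^1)\sigma_{G_L}(y^2)$ as $D^k_{12}$, and $V$ acts as differentiation in the direction $(f,f(\cdot+t))$. We replace $F_L,G_L$ by $F,G$ in these terms. As $J$ is arbitrary, the expansion follows.
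\end{proof}

\subsection{Several distant observations}

We now compare two models. The first consists of $F^1,\dots,F^r\in\mathcal A$. The second consists of bounded functionals $\wt F^1,\dots,\wt F^r$ with fading memory of an fBM with parameter $\wt H$. Objects of the second model carry a tilde.

Given vertices $1,\dots,m$ with labels $i_1,\dots,i_m\in\{1,\dots,r\}$ and a polynomial $P$ in the edges, set
\[
\Lambda(P)=P\prod_{u=1}^m\sigma_{F^{i_u}}(y^u)\Big|_{y^1=\dots=y^m=0}.
\]
For distinct real numbers $t_1,\dots,t_m$ and a formal variable $\varepsilon$, let
\[
E_k=\exp\Big(\sum_{u<v}\sum_{j\ge k}\varepsilon^{\gamma+j}K^{(j)}(t_u-t_v)D^j_{uv}\Big).
\]
Then $\Lambda(PE_k)$ belongs to the ring $\mathcal R$ of formal series $\sum_{w\ge0}a_w\varepsilon^w$ with finitely many exponents below any bound. This ring is an integral domain.

\begin{prop}\label{formal}
Let $S\subset[0,\infty)$ be unbounded. Suppose that
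\begin{equation}\label{moments}
\E\prod_{u=1}^mF^{i_u}\circ\theta_{t_u}=\E\prod_{u=1}^m\wt F^{i_u}\circ\theta_{t_u}
\end{equation}
for all $m$, all labels and all $t_1<\dots<t_m$ in $S$. Then $\Lambda(E_0)=\wt\Lambda(\wt E_0)$ for all $m$, all labels and all distinct real $t_1,\dots,t_m$.
\end{prop}

\begin{proof}
By an iterated expansion we mean the following. We expand as $t_m\to\infty$ with the other times fixed, then expand each coefficient as $t_{m-1}\to\infty$, and so on. We claim that each coefficient of the symbol of $\prod_uF^{i_u}\circ\theta_{t_u}$ has an iterated expansion, given by
\begin{equation}\label{iter}
\exp\Big(\sum_{u<v}\sum_kK^{(k)}(t_u-t_v)D^k_{uv}\Big)\prod_u\sigma_{F^{i_u}}(y^u)\Big|_{y^u=\tau_{t_u}y},
\end{equation}
where $K^{(k)}(t_u-t_v)$ stands for its Taylor series $\sum_jK^{(k+j)}(-t_v)t_u^j/j!$.

The claim is trivial for the empty product. For the induction step, apply Proposition \ref{ope} to the product of the first $m-1$ factors and the last factor. The coefficient of each power of $t_m$ is a finite linear combination of coefficients of the symbol of that product, so it has an iterated expansion. By the chain rule, $\partial/\partial y_p$ acts on the expression (\ref{iter}) for $m-1$ factors as
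\[
\sum_{u<m}\sum_{j\le p}\frac{t_u^j}{j!}\frac{\partial}{\partial y^u_{p-j}} .
\]
This turns the exponent in Proposition \ref{ope} into $\sum_{u<m}\sum_kK^{(k)}(t_u-t_m)D^k_{um}$ and proves the claim.

Set $y=0$. Since $S$ is unbounded, a function that vanishes on all increasing $m$-tuples from $S$ has zero iterated expansion. Hence the series (\ref{iter}) of the two models coincide. The monomials of total degree $-w$ in $t_1,\dots,t_m$ form the expansion of the coefficient of $\varepsilon^w$ in $\Lambda(E_0)$. That coefficient is a finite sum of products of powers of the differences $t_v-t_u$, and its expansion converges absolutely for $0<t_1<\dots<t_m$. This gives the assertion for such times. The general case follows by translation and relabelling.
\end{proof}

\section{Recovery of the continuous-time law}\label{s4}

Proposition \ref{formal} identifies certain sums of diagrams. In this section we show that they determine every single diagram, and then reconstruct the functional.

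\subsection{Separation of diagrams}

\subsubsection{Two algebraic lemmas}

\begin{lem}\label{mono}
Suppose that a finite linear combination of functions $\prod_{u<v}|t_u-t_v|^{-\alpha_{uv}}$ with real exponents vanishes for all $t_1,\dots,t_m$ in a given order. Group its terms according to the family $(\alpha_{uv}\bmod1)_{u<v}$. Then each group vanishes separately.
\end{lem}

\begin{proof}
Continue the identity analytically in $\C^m$ minus the hyperplanes $t_u=t_v$. A loop around one hyperplane multiplies a term by $e^{-2\pi i\alpha_{uv}}$. Different groups transform by different characters of the fundamental group, and distinct characters are linearly independent.
\end{proof}

Let $A$ be a finite set and let $\chi$ be a function on $A^l\times A^l$ with values in an integral domain of characteristic zero. For $n=(n_1,\dots,n_l)$ with all $n_j\ge1$, consider the discrete torus $\mathbb T_n=\prod_j\Z/n_j\Z$ with generators $g_1,\dots,g_l$. Define
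\[
Z_\chi(n)=\sum_{\alpha:\,\mathbb T_n\times\{1,\dots,l\}\to A}\ \prod_{s\in\mathbb T_n}\chi\big((\alpha_{s,j})_j,(\alpha_{s-g_j,j})_j\big).
\]
Thus a copy of $\chi$ is placed at each site and contracted with its neighbours. In particular $Z_\chi(1,\dots,1)=\sum_{\alpha\in A^l}\chi(\alpha,\alpha)$.

\begin{lem}\label{torus}
If $Z_\chi(n)=Z_{\wt\chi}(n)$ whenever all $n_j\ge3$, then $Z_\chi(1,\dots,1)=Z_{\wt\chi}(1,\dots,1)$.
\end{lem}

\begin{proof}
Fix all side lengths except $n_j$. Summing over the indices inside one layer of the torus gives a square matrix $M$ with $Z_\chi(n)=\operatorname{tr}M^{n_j}$ for all $n_j\ge1$. Over the algebraic closure of the field of fractions, we therefore have
\[
Z_\chi(n)-Z_{\wt\chi}(n)=\sum_{\lambda\ne0}m_\lambda\lambda^{n_j},\qquad n_j\ge1,
\]
where the sum is finite. If it vanishes for $n_j\ge3$, Vandermonde's determinant shows that all $m_\lambda$ vanish. So it also vanishes for $n_j=1$. We apply this for $j=1,\dots,l$ in turn.
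\end{proof}

\subsubsection{Induction on the order of an edge}

\begin{prop}\label{rigid}
Let $H\ne\frac12$, and suppose that $\Lambda(E_0)=\wt\Lambda(\wt E_0)$ for all numbers of vertices, all labels and all distinct times.

(i) If $\wt H=H$, then $\Lambda(P)=\wt\Lambda(P)$ for every polynomial $P$ in the edges.

(ii) If $\wt H\neq H$, then $\Lambda(P)=0$ for every monomial $P$ with at least one edge.
\end{prop}

\begin{proof}
(i) We prove by induction on $k$ that
\begin{equation}\label{ind}
\Lambda(PE_k)=\wt\Lambda(PE_k)\quad\text{for all polynomials $P$ in edges of order less than $k$,}
\end{equation}
for all numbers of vertices, labels and distinct times. The case $k=0$ is the hypothesis. The coefficient of $\varepsilon^0$ in (\ref{ind}) gives (i).

Assume (\ref{ind}) and put $\beta=\gamma+k$. Fix $m$ labelled vertices, times $t_1,\dots,t_m$, a polynomial $P$ as in (\ref{ind}), and a monomial $P'=\prod_{j=1}^lD^k_{u_jv_j}$ with $l\ge1$. It suffices to prove
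\begin{equation}\label{goal}
\Lambda(PP'E_k)=\wt\Lambda(PP'E_k),
\end{equation}
because $E_{k+1}=E_k\exp(-\varepsilon^\beta\sum_{u<v}K^{(k)}(t_u-t_v)D^k_{uv})$.

Let all $n_j\ge3$, and take one copy of the $m$ vertices for each $s\in\mathbb T_n$. Vertex $(u,s)$ has label $i_u$. We call the pairs
\[
\{(u_j,s),\,(v_j,s+g_j)\},\qquad s\in\mathbb T_n,\quad 1\le j\le l,
\]
\emph{marked}. There are $N=l|\mathbb T_n|$ marked pairs, and any two copies are joined by at most one of them.

Apply (\ref{ind}) to this larger vertex set and to the product of the copies of $P$. The coefficient of each power of $\varepsilon$ gives an identity of the form considered in Lemma \ref{mono}. The exponent of a pair is the sum of $\gamma+j$ over the edges $D^j$ that $E_k$ places on that pair. By Lemma \ref{mono}, the identity remains true if we keep only the terms whose exponent is congruent modulo $1$ to $\beta$ on each marked pair, and to $0$ on every other pair joining different copies. No condition is imposed inside a copy.

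Since $\beta\notin\Z$, a retained term has at least one edge on each marked pair. Every edge of $E_k$ has exponent at least $\beta$. Hence the total exponent between different copies is at least $N\beta$. Equality holds exactly when each marked pair carries one edge of order $k$ and no other edge joins different copies.

Now place $(u,s)$ at time $t_u+\rho\,\xi_s$, where the $\xi_s$ are distinct real numbers. Multiply the identity by $\rho^{N\beta}$ and let $\rho\to\infty$. The limit of the left side is
\begin{equation}\label{limit}
\varepsilon^{N\beta}\,Z(n)\prod_{s,j}K^{(k)}(\xi_s-\xi_{s+g_j}),\qquad
Z(n)=\Lambda\Big(\prod_s(PE_k)^{(s)}\prod_{s,j}D^k_{(u_j,s),(v_j,s+g_j)}\Big),
\end{equation}
where $(PE_k)^{(s)}$ acts inside copy $s$. The right side has the analogous limit. As $K^{(k)}$ does not vanish, $Z(n)=\wt Z(n)$.

Write $D^k_{uv}=\sum_{\alpha\in A}\partial^u_\alpha\,\bar\partial^v_\alpha$, where $\alpha=(p,a)$ runs over $A=\{0,\dots,k\}\times\{1,\dots,d\}$ and
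\[
\partial^u_\alpha=\frac{\partial}{\partial y^u_{p,a}},\qquad\bar\partial^v_\alpha=(-1)^{k-p}\frac{\partial}{\partial y^v_{k-p,a}} .
\]
Evaluation at $y=0$ factors over the copies. Hence $Z(n)=Z_\chi(n)$, where
\[
\chi(\alpha,\alpha')=\Lambda\Big(PE_k\prod_{j=1}^l\partial^{u_j}_{\alpha_j}\bar\partial^{v_j}_{\alpha'_j}\Big)\in\mathcal R ,
\]
and likewise for the second model. Since $Z_\chi(1,\dots,1)=\Lambda(PP'E_k)$, Lemma \ref{torus} gives (\ref{goal}).

(ii) We run the same induction with two families of edges. The edges $D^k$ have kernel $K^{(k)}$ and exponent $\gamma+k$, and they act as zero in the second model. The edges $\wt D^k$ have kernel $\wt K^{(k)}$ and exponent $\wt\gamma+k$, and they act as zero in the first model. The second family is omitted if $\wt H=\frac12$, so no exponent is an integer. The hypothesis now says that $\Lambda$ and $\wt\Lambda$ agree on the exponential built from both families. We take the exponents $\beta$ in increasing order. In (\ref{ind}), $P$ contains the edges of exponent less than $\beta$, and the exponential contains the others.

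If only one family has an edge of exponent $\beta$, the step is unchanged. Otherwise $\beta=\gamma+k=\wt\gamma+k'$ with $|k-k'|=1$. A monomial $P'$ involving both families gives zero in both models. For the remaining monomials, the limit (\ref{limit}) reads
\[
Z(n)\prod_{s,j}K^{(k)}(\xi_s-\xi_{s+g_j})=\wt Z(n)\prod_{s,j}\wt K^{(k')}(\xi_s-\xi_{s+g_j}),
\]
where $Z$ is built with $D^k$ and $\wt Z$ with $\wt D^{k'}$. The two kernels have opposite parity. So the ratio of the two products changes sign when $\xi_s$ and $\xi_{s+g_1}$ cross, and $Z(n)=\wt Z(n)=0$. By Lemma \ref{torus}, both sides of (\ref{goal}) vanish.

The induction gives $\Lambda=\wt\Lambda$ on all polynomials in both families. This implies (ii), since $D^k$ acts as zero in the second model.
\end{proof}

\subsection{The sampling theorem}

A \emph{diagram} is a finite oriented multigraph with labelled vertices and a number $z_e$ on each edge. To compute its value, place $T^n_{F^{i_u}}$ at each vertex $u$ of degree $n$. Give the two ends of an edge $e$ the arguments $z_e$ and $-z_e$ and the same basis vector $e_{a_e}$. Then multiply over the vertices and sum over all $a_e$.

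By Lemma \ref{resp}(i), the value of a diagram without loops is holomorphic in a tube around $\re z=0$, and
\begin{equation}\label{taylor}
\text{its Taylor coefficient at }\prod_ez_e^{k_e}\text{ is }\Lambda\Big(\prod_{e=(u,v)}D^{k_e}_{uv}\Big).
\end{equation}

\begin{prop}\label{filter}
Suppose that both models are driven by the same $d$-dimensional fBM and that $\Lambda(P)=\wt\Lambda(P)$ for all $P$. Then there is an all-pass filter $U$ such that $\wt F^i(B)=F^i(UB)$ a.s.\ for every $i$.
\end{prop}

\begin{proof}
By (\ref{taylor}) and analytic continuation, diagrams without loops have the same value in both models at all $z_e=i\omega_e$. This extends to diagrams with loops. Indeed, cut the $l$ loops and regard the rest of the diagram as a function $\chi$ of the $2l$ free indices. If all $n_j\ge3$, then $Z_\chi(n)$ is the value of a diagram without loops, and Lemma \ref{torus} applies.

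Fix $n_0$ and a finite set $\Xi\subset(0,\infty)$. Consider the finite family of tensors $T^n_{F^i}(i\omega_1,\dots,i\omega_n)$ with $n\le n_0$ and $\omega_j\in\Xi\cup(-\Xi)$. The compact group $\mathrm U(d)^\Xi$ acts on such families, by $U(\omega)$ in slots of frequency $\omega$ and by $U(-\omega):=\overline{U(\omega)}$ in slots of frequency $-\omega$.

The orbits of a compact group are separated by invariant polynomials in the entries and their conjugates. Here conjugation only reverses the frequencies, so polynomials in the entries suffice. By the first fundamental theorem of invariant theory \cite[Section 5.3]{GW}, the invariant polynomials are spanned by the complete contractions that pair slots of frequency $\omega$ with slots of frequency $-\omega$. These are values of diagrams. The two families therefore lie in the same orbit, that is,
\begin{equation}\label{TU}
T^n_{\wt F^i}(i\omega)[v_1,\dots,v_n]=T^n_{F^i}(i\omega)[U(\omega_1)v_1,\dots,U(\omega_n)v_n].
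\end{equation}
By Tychonoff's theorem, a single family $(U(\omega))_{\omega>0}$ satisfies (\ref{TU}) for all $n$ and all nonzero frequencies.

We next make $U$ measurable. Fixing $i$, $n$ and all arguments except the first in (\ref{TU}) gives an equation $\wt\mu(\omega)=\mu(\omega)U(\omega)$, where $\mu$ and $\wt\mu$ are continuous row vectors. Consider the pairs $(\omega,U')\in(0,\infty)\times\mathrm U(d)$ that satisfy all the equations $\wt\mu(\omega)=\mu(\omega)U'$. They form a closed set with nonempty compact sections, so there is a Borel selection $U'(\omega)$. Extend it to $\omega<0$ by conjugation. The range of $U'(\omega)-U(\omega)$ is annihilated by every slot of frequency $\omega$ in every $T^n_{F^i}$. Hence we may replace $U$ by $U'$ in (\ref{TU}), one slot at a time.

Finally, (\ref{WU}), (\ref{chaos}) and (\ref{TU}) give, for $f_j\in\mathcal B$,
\[
\E[F^i(UB)\,W(f_1)\diamond\cdots\diamond W(f_n)]=\E[F^i\,W(Uf_1)\diamond\cdots\diamond W(Uf_n)]=\E[\wt F^i\,W(f_1)\diamond\cdots\diamond W(f_n)].
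\]
The means agree too, being the values of one-vertex diagrams. These Wick products and the constants span a dense subspace of $L^2$, which completes the proof.
\end{proof}

We can now prove the main result. If two outputs are driven by noises of different dimensions, we add unused components to make the dimensions equal.

\begin{thm}\label{main}
Let $Y$ and $\wt Y$ be $\R^r$-valued outputs with fading memory, given by functionals $F$ and $\wt F$ of $d$-dimensional fBMs with Hurst parameters $H\in(0,1)\setminus\{\frac12\}$ and $\wt H\in(0,1)$. Suppose that $F$ is not a.s.\ constant, and let $S\subset[0,\infty)$ be any unbounded set. The following are equivalent.

(i) $(Y_t)_{t\in S}$ and $(\wt Y_t)_{t\in S}$ have the same finite-dimensional distributions.

(ii) $(Y_t)_{t\in\R}$ and $(\wt Y_t)_{t\in\R}$ have the same finite-dimensional distributions.

(iii) $\wt H=H$, and $\wt F(B)=F(UB)$ a.s.\ for some all-pass filter $U$.
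\end{thm}

\begin{proof}
Since $UB$ is an fBM and $U$ commutes with shifts, (iii) implies (ii), which implies (i).

Assume (i). The function $\arctan$ is injective and Lipschitz. Applying it to each coordinate, we may suppose that $F$ and $\wt F$ are bounded. Then (\ref{moments}) holds, so Propositions \ref{formal} and \ref{rigid} apply.

Suppose that $\wt H\ne H$. Consider two vertices with label $i$ joined by $n\ge1$ edges. By Proposition \ref{rigid}(ii) and (\ref{taylor}), this diagram has value zero. At $z=i\omega$ its value is the squared norm of $T^n_{F^i}(i\omega)$. By (\ref{chaos}), $F$ is then constant, contrary to the assumption.

Thus $\wt H=H$, and (iii) follows from Propositions \ref{rigid}(i) and \ref{filter}.
\end{proof}

\begin{rem}
The theorem fails for $H=\frac12$. Let $J$ be the rotation of $\R^2$ by a right angle. The stationary solutions of $dX=(-X+\alpha JX)dt+dB$ with $\alpha\in(2\pi/h)\Z$ have the same law on $h\mathbb N$ and different laws on $\R$.
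\end{rem}

\begin{rem}
For every $H$, the theorem fails if $e^{-cL}$ in Definition \ref{fading} is replaced by $e^{-cL^\delta}$ with $\delta<1$. Take a nonzero real function $\psi$ of Gevrey class $1/\delta$ with compact support in $(0,\pi/h)$. The stationary Gaussian processes with spectral densities $\psi(|\omega|)^2$ and $\psi(|\omega|-2\pi/h)^2$ have the same law on $h\mathbb N$. Both are moving averages of $dB$ whose kernels have compactly supported Gevrey Fourier transforms. These kernels and their derivatives are $O(e^{-c|s|^\delta})$.
\end{rem}

\begin{rem}
The proof uses only the mixed moments (\ref{moments}) at distinct times. For bounded outputs, the samples in (i) may therefore be corrupted by centred errors that are independent of each other and of the noise. The laws of the errors may be unknown and may differ between the two models.
\end{rem}

\section{Identification and estimation based on low-frequency data}\label{s5}

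By Theorem \ref{main}, whatever is identifiable from a continuous record is identifiable from samples. In concrete models the filter can often be removed, by the following standard argument from spectral factorization.

\begin{lem}\label{liouville}
Let $U$ be an all-pass filter with $U(\omega)=V(i\omega)$ a.e. Suppose that $V$ and $V^{-1}$ are holomorphic and of polynomial growth in $\re z>-\delta$ for some $\delta>0$. Then $V$ is a constant orthogonal matrix.
\end{lem}

\begin{proof}
The functions $V(z)$ and $V^{-1}(-z)^T$ agree on the imaginary axis. Together they define an entire function of polynomial growth. It is a polynomial that is bounded on the imaginary axis, so it is constant. The constant is unitary and real.
\end{proof}

We shall also use that, for square integrable outputs, Theorem \ref{main}(iii) and (\ref{WU}) give
\begin{equation}\label{cons}
\E[\wt F\,W(f_1)\diamond\cdots\diamond W(f_n)]=\E[F\,W(Uf_1)\diamond\cdots\diamond W(Uf_n)],\qquad f_j\in\mathcal B.
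\end{equation}

\subsection{L\'evy area of fOU processes}

Let $d\ge2$ and $H>\frac14$. Let $X$ be the stationary solution of $dX=-\Gamma X\,dt+\Sigma\,dB$, where $\Sigma$ is invertible and the eigenvalues of $\Gamma$ have positive real parts. We do not assume that $\Gamma$ is symmetric. Fix $h>0$, and suppose that we observe only the areas
\[
A_t=\int_{t-h}^tX_s\wedge dX_s,
\]
defined by the canonical rough path lift \cite{CQ}. The It\^o correction in \cite{QX} is a symmetric matrix, so it does not enter $A_t$.

\begin{cor}
Suppose that $H\neq\frac12$, and that $(H,\Gamma,\Sigma)$ and $(\wt H,\wt\Gamma,\wt\Sigma)$ give the same law to $(A_t)_{t\in S}$ for an unbounded set $S\subset[0,\infty)$. Then $\wt H=H$. If $d\ge3$, then $\wt\Gamma=\Gamma$ and $\wt\Sigma\wt\Sigma^T=\Sigma\Sigma^T$. If $d=2$, the same holds after a linear change of coordinates with determinant one.
\end{cor}

\begin{proof}
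The path $X_s-X^L_s=e^{-\Gamma(s+L)}X_{-L}$ is exponentially small in $C^1([-h,0])$. Integration by parts then shows that $A_0$ has fading memory. Put $G(z)=(z+\Gamma)^{-1}\Sigma$. A force $f\in\mathcal B$ shifts $X$ by the deterministic path $x_f(s)=\int e^{i\omega s}G(i\omega)\hat f(\omega)d\omega$, and so shifts $\E A_0$ by $\int_{-h}^0x_f\wedge dx_f$. By the Cameron-Martin formula and polarization,
\[
\E[A_0\,W(f_1)\diamond W(f_2)]=\iint\kappa(\omega_1,\omega_2)\;G(i\omega_1)\hat f_1(\omega_1)\wedge G(i\omega_2)\hat f_2(\omega_2)\,d\omega,
\]
where $\kappa=i(\omega_2-\omega_1)\int_{-h}^0e^{i(\omega_1+\omega_2)s}ds$ is nonzero a.e. In particular $A_0$ is not constant, and Theorem \ref{main} gives $\wt H=H$ and a filter $U$.

By (\ref{cons}), the invertible matrices $M(\omega)=\wt G(i\omega)U(\omega)^{-1}G(i\omega)^{-1}$ satisfy
\[
M(\omega_1)v_1\wedge M(\omega_2)v_2=v_1\wedge v_2\qquad\text{for all }v_1,v_2\text{ and a.e. }(\omega_1,\omega_2).
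\]
Fixing $\omega_2$ shows that $M$ is a.e.\ constant. It is real because $M(-\omega)=\overline{M(\omega)}$. If $d=2$, then $\det M=1$. If $d\ge3$, then $M$ preserves every plane, hence every line, and so $M=\pm I$.

Lemma \ref{liouville} applies to $V=G^{-1}M^{-1}\wt G$. Thus $\wt G(z)=MG(z)U$ with $U$ constant and orthogonal. The first two terms at $z=\infty$ give $\wt\Sigma=M\Sigma U$ and $\wt\Gamma=M\Gamma M^{-1}$.
\end{proof}

The ambiguity for $d=2$ cannot be removed, since such changes of coordinates preserve area.

\subsection{Networks with hidden nodes}

Consider $dX=b(X)dt+\Sigma\,dB$ in $\R^n$, where $\Sigma$ has rank $d\le n$. Assume that $b$ is $C^1$ with bounded derivative and that $\langle\nabla b(x)v,v\rangle\le-\lambda|v|^2$ for some $\lambda>0$. We observe $Y=\Sigma^TX$. For example, $d$ nodes of a network receive shocks and are observed, while an unknown number of other nodes are hidden.

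\begin{cor}
Suppose that two such networks, with the same $d$ and possibly different $n$, give the same law to $(Y_t)_{t\in S}$ for an unbounded set $S\subset[0,\infty)$, and that $H\ne\frac12$. Then $\wt H=H$, and the two networks produce almost surely the same output when driven by the same noise.
\end{cor}

\begin{proof}
Both outputs have fading memory by Proposition \ref{examples}(i). Let $J_{s,t}$ be the linearized flow along $X$, so that $\|J_{s,t}\|\le e^{-\lambda(t-s)}$. For $\re z>-\lambda/2$ and $v\in\C^d$, put
\[
\eta_t=\int_{-\infty}^tJ_{s,t}\Sigma v\,e^{z(s-t)}ds,\qquad T(z)v=\Sigma^T\E\eta_0 .
\]
Then $T$ is holomorphic and bounded. Differentiating the Cameron-Martin formula gives $\E[Y_0W(f)]=\int T(i\omega)\hat f(\omega)d\omega$.

The process $\eta$ is stationary and bounded, and $\dot\eta=(\nabla b(X)-z)\eta+\Sigma v$. The time derivatives of $\E|\eta|^2$ and $\E\eta$ vanish, which gives
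\[
\re\langle T(z)v,v\rangle\ge\tfrac\lambda2\,\E|\eta_0|^2,\qquad|\Sigma v|\le C(1+|z|)\,\E|\eta_0|.
\]
Hence $\|T(z)^{-1}\|\le C(1+|z|)^2$, and in particular $Y_0$ is not constant. Also $zT(z)\to\Sigma^T\Sigma$ as $z\to+\infty$.

Theorem \ref{main} and (\ref{cons}) give $\wt H=H$ and $\wt T(i\omega)=T(i\omega)U(\omega)$ a.e. By Lemma \ref{liouville}, $U$ is a constant orthogonal matrix, and so $\wt\Sigma^T\wt\Sigma=\Sigma^T\Sigma\,U$. Uniqueness of the polar decomposition gives $U=I$.
\end{proof}

By the Cameron-Martin theorem, the two outputs also agree when a smooth compactly supported force is added to the noise. Sparse passive observations thus determine how the observed nodes respond to every such intervention.

\subsection{Strong consistency and pathwise stability}

Theorem \ref{main} is a statement about laws. For a very sparse set $S$, we do not claim that these laws can be estimated from a single path. For $S=h\mathbb N$ they can, and we use a minimum distance estimator in the manner of \cite{PTV,HR}.

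Let $\Theta$ be a compact metric space. For $\vartheta\in\Theta$, let $Y^\vartheta$ be an output with fading memory and Hurst parameter $H(\vartheta)$. Assume that its finite-dimensional distributions are weakly continuous in $\vartheta$. Choose Lipschitz functions $\varphi_1,\varphi_2,\dots$ on $(\R^r)^{\mathbb N}$ that separate probability laws, are bounded by $1$, and each depend on finitely many coordinates. Let $\mu_j(\vartheta)$ be the expectation of $\varphi_j((Y^\vartheta_{kh})_{k\ge0})$.

Given data $y_0,\dots,y_n$, let $\mu_{n,j}$ be the average of $\varphi_j$ over all available shifts of the data, or $0$ if there are none. Let $\widehat\vartheta_n$ be a measurable minimizer of
\[
\sum_{j\ge1}2^{-j}|\mu_{n,j}-\mu_j(\vartheta)|,\qquad\vartheta\in\Theta .
\]

\begin{thm}
Fix any $h>0$, and let $H(\vartheta_0)\ne\frac12$. Suppose that $y_k=Y^{\vartheta_0}_{kh}+\delta_k$, where the errors are arbitrary subject to $n^{-1}\sum_{k\le n}(|\delta_k|\wedge1)\to0$ a.s. Then, almost surely, every limit point of $\widehat\vartheta_n$ gives the same continuous-time law as $\vartheta_0$. In particular, if that law identifies $\vartheta_0$, then
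\[
\widehat\vartheta_n\to\vartheta_0\quad\text{a.s. as }n\to\infty .
\]
\end{thm}

\begin{proof}
The spectral measure of the noise is absolutely continuous, so $\theta_h$ is ergodic. By the ergodic theorem and the assumption on the errors, $\mu_{n,j}\to\mu_j(\vartheta_0)$ a.s.\ for all $j$. The contrast therefore converges uniformly on $\Theta$ to the continuous function $\sum_j2^{-j}|\mu_j(\vartheta_0)-\mu_j(\vartheta)|$. Every limit point of $\widehat\vartheta_n$ is a zero of this function, and so gives the same law on $h\mathbb N$ as $\vartheta_0$. If $Y^{\vartheta_0}$ is constant, the conclusion is immediate. Otherwise it follows from Theorem \ref{main}.
\end{proof}

\end{document}
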